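# Structured stability for row diagonally dominant systems with arbitrary signs in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies real, nonsingular, row diagonally dominant linear systems, with no assumption of symmetry or on the sign pattern. We give a randomized algorithm with the following guarantee. With probability at least $1-\varepsilon$, every entry of its output is within relative distance $\varepsilon$ of the exact solution of a nearby system, whose off-diagonal entries, diagonally dominant parts, and right-hand side are each within relative distance $\varepsilon$ of the data. For an $n\times n$ matrix with $m$ nonzeros, the algorithm takes $m\log^{O(1)}(n/\varepsilon)$ arithmetic operations, whatever the condition number and the scaling of the data. The guarantee implies a small componentwise backward error and the forward error bound $\varepsilon\|A^{-1}\|_\infty\|b\|_\infty$. The algorithm is a reduction to a published normwise solver for M-matrices, used as a black box. Outside that black box, floating-point numbers with $\log^{O(1)}(n/\varepsilon)$-bit significands and unbounded exponents suffice.

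**Key words.** linear system, diagonal dominance, numerical stability, componentwise backward error, Schwarz method

**MSC codes.** 65F10, 65F50, 65G50, 68W20

## 1. Introduction

Epperly, Greenbaum, and Nakatsukasa [EGN25] motivate their study of preconditioned LSQR with a scenario. A user calls a general-purpose solver, the software notices that the matrix is diagonally dominant, and it switches to a fast iterative method with a randomized preconditioner. They point out that this is acceptable only if the iterative method can be trusted as much as the direct method it replaces. Their theorem gives normwise backward stability for a variant of LSQR with iterative refinement. It assumes a near-perfect preconditioner and $\operatorname{cond}(A)u\ll1$, where $u$ is the unit roundoff.

On diagonally dominant matrices, however, direct methods can do much better than normwise backward stability. Careful versions of Gaussian elimination have forward error bounds that contain no condition number [GTH85, Ye08, DK11, Ye17]. The fast solvers for nonsymmetric dominant systems have normwise guarantees, and their running times contain powers of $\log\operatorname{cond}(A)$ [CKK+18, AJSS19]. That logarithm can be of order $n$, even for a tridiagonal matrix with small integer entries. This paper closes the gap for row dominant systems, up to polylogarithmic factors in work and precision.

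### 1.1. Which notion of accuracy?

After negating some rows, a real row diagonally dominant matrix acts as
$$
(Az)_i=v_iz_i+\sum_{j\ne i}w_{ij}(z_i-s_{ij}z_j). \tag{1.1}
$$
The *weights* are $w_{ij}=|a_{ij}|$, the *signs* $s_{ij}=\pm1$ satisfy $a_{ij}=-s_{ij}w_{ij}$, and the *excesses*, or diagonally dominant parts, are $v_i=a_{ii}-\sum_{j\ne i}w_{ij}\ge0$. We call such a matrix *dominant*. It is *strict* if every $v_i>0$. It is *unsigned* if every $s_{ij}=1$, in which case it is an M-matrix.

As in the literature on accurate elimination, the input is $(w,s,v)$. If the entries are given instead, accurate summation yields $v$ to high relative accuracy [Hig02, ch. 4].

Write $p\approx_\eta q$ if $p=e^tq$ with $|t|\le\eta$. For vectors and inverse matrices, the relation is entrywise. For dominant matrices, it means that the signs agree and that the relation holds for every weight and every excess.

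**Definition 1.1.** A vector $\hat x$ is an *$\varepsilon$-stable solution* of $Ax=b$ if
$$
\hat x\approx_\varepsilon\tilde A^{-1}\tilde b\quad\text{for some }\tilde A\approx_\varepsilon A\text{ and }\tilde b\approx_\varepsilon b .
$$

To see what this asks, consider
$$
A=\begin{bmatrix}1+t&-1\\-1&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad x=\begin{bmatrix}1/t\\1+1/t\end{bmatrix},
$$
with $t>0$ tiny. A relative change of $\varepsilon$ in $a_{11}$ changes $x$ completely, so even a componentwise backward stable answer may have no correct digits. An $\varepsilon$-stable solution has relative error $O(\varepsilon)$ in both entries.

The example also shows why the output must be allowed a small error. Every nearby system has $1<\tilde x_2/\tilde x_1\le1+O(t)$, and no two floating-point numbers have such a ratio when $t\ll u$.

### 1.2. Our main theorem

**Informal Theorem 1.2.** *Let $A$ be any real, nonsingular, row diagonally dominant matrix with $m$ nonzeros. A randomized algorithm finds an $\varepsilon$-stable solution of $Ax=b$, with probability at least $1-\varepsilon$, in $m\log^{O(1)}(n/\varepsilon)$ arithmetic operations. Within the same bound, it can guarantee both*
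$$
(A+\Delta A)\hat x=b\ \text{ with }\ |\Delta A|\le\varepsilon|A|,\qquad\text{and}\qquad \|\hat x-x\|_\infty\le\varepsilon\,\bigl\||A^{-1}||b|\bigr\|_\infty .
$$

Theorem 3.2 and Corollary 3.3 are the formal statements. The first of the two displayed guarantees also holds for column dominant matrices.

This is a complexity result. The powers of the logarithm are large, and we make no claim of practical speed. We use extended significands and ignore overflow and underflow. We do not analyze rounding errors inside the cited M-matrix solver. We use only its normwise guarantee, and only on matrices whose condition number has polylogarithmically many digits.

### 1.3. Related work

*Accurate direct methods.* Weights and excesses determine the inverse of a dominant matrix far better than its entries do. See [AXY02] for M-matrices and [DDY14] for arbitrary signs; our Lemmas 2.1 and 2.2(c) are versions of those results. Ye [Ye17] calls an error of order $u\|A^{-1}\|\|b\|$ *inverse-equivalent* and studies when preconditioned iterations inherit it from an accurately applied preconditioner. The underlying elimination methods take cubic time in general.

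*Entrywise solvers.* The closest work is that of Farfan, Ghadiri, and Yang [FGY25]. They solve symmetric unsigned systems with nonnegative right-hand sides to entrywise relative accuracy. For polynomially bounded integer data and inverse-polynomial accuracy, the cost is $m2^{O(\sqrt{\log n})}$ bit operations. They build on the threshold decay method of Ghadiri, Nguyen, and Yang [GNY26], which fixes the entries of the solution from largest to smallest. We use that method, and we take from [FGY25] the idea of clustering in a distance defined by the inverse matrix. Their analysis rests on nonnegativity of the inverse, which we do not have.

*Directed decompositions.* Our overlapping splits adapt the path covers of Haeupler, Jiang, and Saranurak [HJS25]; see also [Li25]. The sampling test that selects a split follows [BNW22], and decompositions built from distance queries alone appear in [ABC+24].

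*Random perturbation.* Cheung and Cucker [CC15] showed that componentwise condition numbers of randomly perturbed sparse systems are small. Lemma 3.4 is an argument of the same kind for the parameters in (1.1). For general matrices, [DNR26, DMMM26] study how to reach a small normwise backward error with little or no dependence on the condition number.

### 1.4. Main ideas and outline

The proof has three parts.

1. A small random change in the weights and in $b$ makes every entry of the solution well-conditioned. Errors made where the solution is large then decay as fast as the solution does.
2. This decay survives, up to a Hölder exponent, in *every* principal submatrix at once. This is the main new estimate (Lemma 3.5(b)). It replaces the monotonicity of the inverse of an M-matrix.
3. With that estimate, a single sweep of an overlapping Schwarz method resolves one scale of the solution while touching only unknowns near that scale.

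Section 2 explains the difficulty caused by signs and collects basic facts. Section 3 contains the algorithm and its analysis. Appendix A proves a result on Markov chains that we need as a tool.

## 2. Signed versus unsigned systems

### 2.1. Two obstacles

The usual way to remove signs is the double cover [Gre96]. Write a strict matrix as $A=D-W_++W_-$, where $D$ is diagonal and $W_\pm\ge0$ hold the weights of each sign. Then
$$
\begin{bmatrix}D-W_+&-W_-\\-W_-&D-W_+\end{bmatrix}^{-1}=\begin{bmatrix}G_+&G_-\\G_-&G_+\end{bmatrix},\qquad A^{-1}=G_+-G_- . \tag{2.1}
$$
The matrix being inverted is unsigned. The sum $G_++G_-$ is the inverse of the *comparison matrix* $D-W_+-W_-$.

The first obstacle is that the subtraction in (2.1) can cancel $\Omega(n)$ bits. Consider the dominant system
$$
x^{(0)}=\begin{bmatrix}1\\1\end{bmatrix},\qquad x^{(k+1)}=\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}x^{(k)} .
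$$
Its solution decays like $2^{-k/2}$, while the solution of the comparison system is all ones. An entrywise solver for M-matrices therefore does not directly give even a small componentwise backward error for signed systems.

The second obstacle is that the inverse has no order structure. For the equations $x_1=(x_2-x_3)/2$, $x_2=x_4$, $x_3=x_4$, $x_4=b_4$, the inverse has $(1,2)$ entry $1/2$ and $(2,4)$ entry $1$, but $(1,4)$ entry $0$. So there is no triangle inequality. Moreover, deleting index 3 *raises* the $(1,4)$ entry to $1/2$.

### 2.2. Signed walks

Unmarked norms are $\infty$-norms. A principal submatrix $A_V$ is dominant, with excesses $v_i+\sum_{l\notin V}w_{il}$. If $A'\approx_\eta A$, then $A'_V\approx_\eta A_V$. We write $G=A^{-1}$, and primes refer to $A'$.

**Lemma 2.1.** *The determinant of a dominant matrix is a homogeneous polynomial of degree $n$ in the weights and excesses. It is affine in each of them and has nonnegative integer coefficients. For an unsigned matrix, the same holds for every cofactor, with degree $n-1$.*

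*Hence, if $A$ is nonsingular and $A'\approx_\eta A$, then $A'$ is nonsingular and $G'_{jj}\approx_{2n\eta}G_{jj}$. In the unsigned case, $G'\approx_{2n\eta}G$.*

*Proof.* Expand each row according to (1.1). Each coefficient is the determinant of an integer matrix with rows $e_i^\top$ or $(e_i-s_{ij}e_j)^\top$, which is nonnegative by Gershgorin's theorem. In the unsigned case these matrices are limits of nonsingular M-matrices, so their cofactors are nonnegative too. The rest is Cramer's rule. ∎

Now let $A$ be strict. Its *walk* moves from $i$ to $j$ with probability $w_{ij}/a_{ii}$ and dies with probability $v_i/a_{ii}$. The walk carries a sign, the product of the $s_{ij}$ along its path. Put
$$
G^V=A_V^{-1},\qquad H^V_{ij}=G^V_{ij}/G^V_{jj},\qquad H=H^{[n]} .
$$
We write $H(B)$ for the matrix $H$ of another strict matrix $B$. By the Neumann series, $a_{jj}G^V_{ij}$ is the expected signed number of visits to $j$, starting from $i$, before the walk leaves $V$. Thus $H^V_{ij}$ is the expected sign at the first visit to $j$, counted as zero if the walk dies or leaves $V$ first.

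Call $h$ *harmonic on $U$* if $(Ah)_i=0$ for $i\in U$. Let $E_Uz$ be the vector that is harmonic on $U$ and equals $z$ elsewhere. For $i\in U$ and $j\notin U$,
$$
(E_U)_{ij}=\sum_{k\in U}G^U_{ik}w_{kj}s_{kj}=H^{U\cup\{j\}}_{ij}. \tag{2.2}
$$
This is the expected sign of the walk from $i$ on the event that it first leaves $U$ by stepping to $j$.

**Lemma 2.2.** *Let $A$ be strict.*

*(a) $|H^V_{ij}|\le1$ and $\|E_U\|\le1$.*

*(b) $1/(2a_{jj})\le G^V_{jj}\le\min\bigl\{2G_{jj},\ (v_j+\sum_{l\notin V}w_{jl})^{-1}\bigr\}$.*

*(c) If $A'\approx_\eta A$ with $\eta\le1/(100n)$, then $\|E'_U-E_U\|\le6n\eta$ and $|G'_{ij}-G_{ij}|\le9n\eta\,G_{jj}$.*

*Proof.* Part (a) follows from the descriptions above.

For (b), let $p^V_\pm$ be the probability that the walk from $j$ makes its first return to $j$ inside $V$ and with sign $\pm$. Then $1/G^V_{jj}=a_{jj}(1-p^V_++p^V_-)$. Since $p_-^V\le1-p_+^V$, this lies between $a_{jj}(1-p_+^V)$ and twice that number. The quantity $a_{jj}(1-p^V_+)$ can only increase when $V$ shrinks, and it lies between $v_j+\sum_{l\notin V}w_{jl}$ and $a_{jj}$.

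For (c), Lemma 2.1 and (2.2) show that each exit probability of the double cover changes by a factor of at most $e^{5n\eta}$. These probabilities sum to at most one, which gives the first bound. Taking $U=[n]\setminus\{j\}$ gives $|H'_{ij}-H_{ij}|\le6n\eta$. Together with $G'_{jj}\approx_{2n\eta}G_{jj}$, this gives the second. ∎

## 3. Analysis

### 3.1. Model, notation, and assumptions

Fix $L=\log(n/\varepsilon)$ for the original problem, where $n\ge2$ and $\varepsilon\le1/2$. A number is *moderate* if it is at most $\exp(L^{O(1)})$. A computation on a matrix is *nearly linear* if it takes $L^{O(1)}$ operations per nonzero. Within each lemma, $n$ and $m$ refer to the matrix at hand.

All tolerances and failure probabilities are reciprocals of moderate numbers. Each statement about a subroutine holds for any prescribed failure probability of this kind. The cost is polynomial in the logarithms of these numbers, and the subroutines are nested to constant depth. A union bound over all calls therefore costs only a factor $L^{O(1)}$, and we argue on the event that every call succeeds. A run that exceeds its operation budget is aborted.

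We describe the algorithms in exact arithmetic and treat rounding in Section 3.9. Our one external algorithm is the following.

**Fact 3.1 (Normwise M-matrix solver).** *Let $M$ be a nonsingular M-matrix with $m$ nonzeros and $\|M\|,\|M^{-1}\|\le\kappa$. Given $c$, $\delta$, and $\gamma$, one can compute $y$ with $\|y-M^{-1}c\|\le\delta\|c\|$, with probability at least $1-\gamma$, in $m\log^{O(1)}(n\kappa/(\delta\gamma))$ arithmetic operations.*

This is [AJSS19, Thm. 2], with [CKK+18] as its inner solver. The cited theorem bounds the expected 2-norm of the residual. The form above follows from Markov's inequality and norm equivalence, after repeating the solve and keeping the smallest residual.

### 3.2. Main results

**Theorem 3.2 (Structured stability).** *There is a randomized algorithm that, given a nonsingular dominant matrix $A$ with $m$ nonzeros, a vector $b\in\mathbb R^n$, and $\varepsilon\in(0,1/2]$, returns an $\varepsilon$-stable solution of $Ax=b$ with probability at least $1-\varepsilon$. It consists of:*

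- *$mL^{O(1)}$ operations on floating-point numbers with $L^{O(1)}$-bit significands and unbounded exponents;*
- *calls to the solver of Fact 3.1, with moderate $\kappa/(\delta\gamma)$, on matrices with $mL^{O(1)}$ nonzeros in total.*

*In particular, it takes $m\log^{O(1)}(n/\varepsilon)$ arithmetic operations.*

**Corollary 3.3.** *Let $x=A^{-1}b$. With the same bounds on cost and probability, one can compute $\hat x$ such that:*

*(i) $(A+\Delta A)\hat x=b$ with $|\Delta A|\le\varepsilon|A|$;*

*(ii) $\|\hat x-x\|\le\varepsilon\,\||A^{-1}||b|\|$;*

*(iii) $|\hat x-x|\le\varepsilon A^{-1}|b|$, if $A$ is unsigned.*

*Conclusion (i) can also be achieved for nonsingular column diagonally dominant matrices.*

### 3.3. Roadmap

For $f\ge0$, put $(\partial f)_k=\sum_lw_{kl}|f_k-f_l|$. Let $K\ge1$. We say that $f$ is *$K$-regular for $A$* if $|G|\,\partial f\le Kf$. We say that the system $Ax=b$ is *$K$-regular* if
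$$
|G|\,(\partial|x|+|b|)\le K|x|. \tag{3.1}
$$
As the proof of the next lemma shows, (3.1) holds when every entry of $x$ has relative condition number at most $K$ with respect to the weights and $b$.

**Lemma 3.4 (Perturbed systems are regular).** *Let $A$ be strict and $\eta,\gamma\in(0,1]$. Multiply each weight and each entry of $b$ by an independent factor, uniform on a grid in $[1,1+\eta]$ of spacing at most $\eta\gamma/(3nm)$. With probability at least $1-\gamma$, the new system is $7m^3/(\eta\gamma)$-regular. If $A$ is unsigned and $b\ge0$, the original system is $m$-regular.*

**Lemma 3.5 (Decay).** *Let $A$ be strict, and let $f$ be $K$-regular for $A$.*

*(a) If $\theta>0$ and $h$ is harmonic on $\{k:f_k<\theta\}$, then $|h|\le(K+1)\|h\|f/\theta$. In particular,*
$$
|H_{ij}|\,f_j\le(K+1)f_i. \tag{3.2}
$$

*(b) Let $\alpha=\log(3/2)/\log(200nK^2)$ and $\eta\le1/(100n)$. For every $V\subseteq[n]$ and every $B\approx_\eta A_V$,*
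$$
|H_{ij}(B)|\,f_j^\alpha\le2f_i^\alpha\qquad(i,j\in V). \tag{3.3}
$$

The algorithm solves systems only through the following interface. A *coarse solver* for a strict matrix with inverse $G$ performs three tasks in nearly linear time, for a moderate $\Gamma$ and any prescribed tolerance $\delta$:

- **(C1)** compute $g$ with $G_{jj}\le g_j\le\Gamma G_{jj}$ for all $j$;
- **(C2)** given $c$, compute $y$ with $\|y-Gc\|\le\delta\max_jG_{jj}|c_j|$;
- **(C3)** given $c$, compute $y$ with $|y_j-(G^\top c)_j|\le\delta G_{jj}\|c\|$ for all $j$.

Call a strict matrix $A$ *accessible* if we have coarse solvers, with uniform bounds, for all $B\approx_{1/(100n)}A_V$ and all $V\subseteq[n]$. Let $\operatorname{vol}(V)$ be the number of nonzeros of $A$ in the rows indexed by $V$ plus the number in the columns indexed by $V$.

**Lemma 3.6 (Schwarz tree).** *Let $A$ be accessible, let $\delta$ be a tolerance, and put $J=\lceil16\log_2(2m)\rceil$. In nearly linear time, one can build a binary tree of index sets with root $[n]$, depth at most $2J$, and leaves of total volume $O(m)$, with two properties.*

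*(T1) If $V$ has ordered children $V_1,V_2$, then $V=V_1\cup V_2$, and for every $U\subseteq[n]$,*
$$
\|E_{V_2\cap U}E_{V_1\cap U}-E_{V\cap U}\|\le\delta .
$$

*(T2) For moderate $K$ there is a moderate $\Omega$ such that $\max_Sf\le\Omega\min_Sf$ for every leaf $S$ and every $K$-regular $f$.*

**Proposition 3.7 (From coarse to entrywise accuracy).** *Let $A$ be accessible, and let $Ax=b$ be $K$-regular for a known moderate $K$. Then one can compute $\hat x\approx_\varepsilon x$ in nearly linear time.*

**Proposition 3.8.** *Every strict matrix has a coarse solver, with $\Gamma=O(nm)$. Hence every strict matrix is accessible.*

Proposition 3.7 is used twice. In Appendix A we apply it to unsigned matrices of moderate condition number, for which Fact 3.1 supplies coarse solvers. That leads to Proposition 3.8, after which we can apply it to an arbitrary strict matrix.

### 3.4. Proof of Lemma 3.4

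There are $m$ random factors. Differentiating $Ax=b$ with respect to the factor $t$ of $w_{kl}$, or of $b_k$, gives respectively
$$
t\,\frac{\partial x_i}{\partial t}=-G_{ik}w_{kl}(x_k-s_{kl}x_l),\qquad t\,\frac{\partial x_i}{\partial t}=G_{ik}b_k .
$$
Since $\bigl||x_k|-|x_l|\bigr|\le|x_k-s_{kl}x_l|$, entry $i$ of the left side of (3.1) is at most $\sum_t|t\,\partial x_i/\partial t|$.

By Cramer's rule, $x_i=N/\det A$, where $N$ is affine in each factor. Fix $t$, condition on the other factors, and write $N=c_0+c_1t$. By Lemma 2.1,
$$
t\,\frac{\partial x_i}{\partial t}=\frac{c_1t}{\det A}-\vartheta x_i\qquad\text{with }0\le\vartheta\le1 .
$$
Let $\rho=\eta\gamma/(3nm)$. We have $|c_1t|\le(2/\rho)|N|$ unless $c_1\ne0$ and $|t+c_0/c_1|<\rho$. That event has probability at most $3\rho/\eta$. A union bound over the $nm$ pairs $(i,t)$ gives (3.1) with $K=m(1+2/\rho)\le7m^3/(\eta\gamma)$.

If $A$ is unsigned and $b\ge0$, then $c_0,c_1\ge0$ by Lemma 2.1. Both terms in the last display lie in $[0,x_i]$ for all positive values of the factors, so $K=m$ works. ∎

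### 3.5. Proof of Lemma 3.5

*Part (a).* We use a cutoff function, as in Agmon-type decay estimates. Put $\chi_k=\max\{0,1-f_k/\theta\}$ and $z_k=\chi_kh_k$. Then
$$
(Az)_k=\chi_k(Ah)_k+\sum_lw_{kl}s_{kl}(\chi_k-\chi_l)h_l .
$$
The first term vanishes for every $k$. Hence $|Az|\le\|h\|\,\partial f/\theta$, and so $|z|\le K\|h\|f/\theta$. Also $|h-z|\le\|h\|f/\theta$, which proves the claim. For (3.2), take $h$ to be column $j$ of $H$ and $\theta=f_j$. The case $f_j=0$ is trivial.

*Part (b).* The idea is that deleting indices can undo a cancellation only by killing walks, and killing enough of them causes decay by itself.

Choose $A'\approx_\eta A$ with $A'_V=B$. Adding a positive constant to $f$ preserves regularity, so by taking a limit we may assume $f>0$. Fix $j\in V$, and let $h$ be column $j$ of $H(B)$, extended by zero. Let $i$ maximize $|h_i|/f_i^\alpha$. The maximum is positive because $h_j=1$.

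Put $\Lambda=20K$. If $\Lambda f_i>f_j$, the maximum is at most $\Lambda^\alpha/f_j^\alpha\le2/f_j^\alpha$, and (3.3) follows. Suppose instead that $\Lambda f_i\le f_j$. Set
$$
U=\{k:f_k<\Lambda f_i\},\qquad W=U\cap V,\qquad \nu_l=(E'_W)_{il}\quad(l\notin U).
$$
Then $i\in W$ and $j\notin U$. The vector $h$ is $A'$-harmonic on $W$ and zero on $U\setminus W$, so $h_i=\sum_{l\notin U}\nu_lh_l$. By the choice of $i$,
$$
1\le\sum_{l\notin U}|\nu_l|\,(f_l/f_i)^\alpha. \tag{3.4}
$$

We first bound the mass of $\nu$. Part (a), applied to the vectors $E_Uz$, shows that row $i$ of $E_U$ has 1-norm at most $(K+1)/\Lambda\le0.1$. By Lemma 2.2(c), row $i$ of $E'_U$, which we call $\mu$, has $\|\mu\|_1\le0.2$.

Among the $A'$-walks that leave $U$, those that stay in $W$ until then contribute $\nu$, and the others contribute $\mu-\nu$. These events are disjoint, so $\|\nu\|_1+\|\mu-\nu\|_1\le1$. Therefore
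$$
\|\nu\|_1\le\tfrac12(1+\|\mu\|_1)\le0.6 .
$$

Next we bound the first moment of $\nu$. By (2.2) and Lemmas 2.1 and 2.2,
$$
\sum_{l\notin U}|\nu_l|f_l\le\sum_{k\in W}G'^{\,W}_{kk}\sum_{l\notin U}w'_{kl}\bigl(f_k+|f_k-f_l|\bigr)\le\sum_{k\in W}\bigl(f_k+3G_{kk}(\partial f)_k\bigr).
$$
Regularity gives $G_{kk}(\partial f)_k\le Kf_k$, and $f_k<\Lambda f_i$ on $W$. So the sum is at most $80nK^2f_i$.

By Hölder's inequality, the right side of (3.4) is at most
$$
0.6^{1-\alpha}(80nK^2)^\alpha\le0.6\,(200nK^2)^\alpha=0.9 .
$$
This is a contradiction. ∎

### 3.6. Proof of Lemma 3.6

Sets with at most one element are leaves. We describe how to process a larger set $V$.

*A distance.* Use Lemma 3.4, with fresh randomness and right-hand sides $e_j$, to draw $B\approx_{1/(100n)}A_V$ such that every column of $|H(B)|$ is $K_0$-regular for $B$, with $K_0$ moderate. Define
$$
d(i,j)=\log\frac{K_0+1}{|H_{ij}(B)|}\in(0,\infty].
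$$
Applying (3.2) to column $j$ gives $d(i,j)\le d(i,k)+d(k,j)$. Distances to and from a set are minima over that set.

*Separated splits satisfy (T1).* Let $V_1,V_2\subseteq V$. Suppose that $d(i,j)\ge\Delta$ for all $i\in V_1\setminus V_2$ and $j\in V_2\setminus V_1$. Apply Lemma 3.5(b) with $B$ as the base matrix and $f=|H_{\cdot j}(B)|$. For every $V'\subseteq V$ containing such a pair, $A_{V'}\approx_{1/(100n)}B_{V'}$, so
$$
|H^{V'}_{ij}|\le2|H_{ij}(B)|^{\alpha}\le2\bigl((K_0+1)e^{-\Delta}\bigr)^\alpha\le\frac\delta{2n}, \tag{3.5}
$$
once $\Delta=L^{O(1)}$ is large enough.

Given $U$, put $W_p=V_p\cap U$ and $W=W_1\cup W_2$. Let $\|z\|\le1$ and $z'=z-E_Wz$. Then $z'$ is supported on $W$ and $\|z'\|\le2$. Both $E_{W_1}$ and $E_{W_2}$ fix $E_Wz$, so
$$
(E_{W_2}E_{W_1}-E_W)z=E_{W_2}E_{W_1}z'.
$$
The vector $E_{W_1}z'$ vanishes off $W$. By (2.2) and (3.5), it is at most $\delta$ in modulus on $W\setminus W_2$. Since $E_{W_2}$ reads only entries outside $W_2$ and has norm at most one, (T1) follows for the node $V_1\cup V_2$.

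*Measuring distances.* Given a nonempty $S\subseteq V$ and a cap $\Delta_*=L^{O(1)}$, we can compute $\min\{d(i,S),\Delta_*\}$ for all $i$, with an additive error $L^{O(1)}$ that does not depend on the cap.

To do so, let $N=B^{-1}\operatorname{diag}(g)^{-1}$, so that $|H(B)|/\Gamma\le|N|\le|H(B)|$. Let $z$ vanish off $S$ and have independent entries on $S$, uniform on a fine grid in $[0,1]$. Fix $i$ and condition on all entries of $z$ but the one with the largest coefficient in $(Nz)_i$. This shows that, except with probability $\gamma/n$,
$$
\frac{\gamma}{4n}\max_{j\in S}|N_{ij}|\le|(Nz)_i|\le n\max_{j\in S}|N_{ij}| .
$$
Use (C2) to compute $y$ within $e^{-\Delta_*}$ of $Nz$. Then $\hat d_i=-\log(|y_i|+2e^{-\Delta_*})$ is the desired estimate. Using $N^\top$ and (C3) gives $d(S,i)$ in the same way.

Enlarge $\Delta$ so that it exceeds both this additive error and $d(i,i)=\log(K_0+1)$.

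*Searches.* Put $\rho=(3J+2)\Delta$ and $\mu(X)=\operatorname{vol}(X)/\operatorname{vol}(V)$. Define the balls
$$
\mathrm{In}_\ell(S)=\{i:d(i,S)\le\ell\rho\},\qquad\mathrm{Out}_\ell(S)=\{i:d(S,i)\le\ell\rho\}.
$$
An *inward search* from $S$ at level $\ell$ computes $\hat d$ with cap $(\ell+2)\rho$ and forms
$$
X_p=\{i:\hat d_i\le\ell\rho+(3p+1)\Delta\},\qquad0\le p\le J .
$$
It returns consecutive sets $X=X_p$ and $X'=X_{p+1}$ with $\mu(X'\setminus X)\le1/J$. These satisfy
$$
\mathrm{In}_\ell(S)\subseteq X\subseteq X'\subseteq\mathrm{In}_{\ell+1}(S).
$$
By the triangle inequality, $d(i,j)\ge\Delta$ for $i\notin X'$ and $j\in X$. So $(V\setminus X,\,X')$ is a separated split. An *outward search* is defined symmetrically and gives the separated split $(X',\,V\setminus X)$.

Call a search *small* if $\mu(X)<1/8$, *large* if $\mu(X)>7/8$, and *balanced* otherwise. As soon as any search is balanced, we use its split and recurse on both children. Each child has measure at most $15/16$.

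*Choosing the searches.* Let $\ell_*=\lceil\log_2n\rceil+1$. Draw $q=O(\log(n/\gamma))$ independent samples from $\mu$. By Hoeffding's inequality, every ball $\mathrm{In}_{\ell_*}(j)$ or $\mathrm{Out}_{\ell_*}(j)$ of measure above $7/8$ contains more than $3q/4$ samples, except with probability $\gamma$. Search in both directions from each sample at level $\ell_*$. If no search is balanced, there are two cases.

*Case 1: both searches from some sample are large.* Let the inward search return $X,X'$ and the outward search return $Y,Y'$. Split $V$ into $(V\setminus X,\,X')$, and then split $X'$ into $(X'\cap Y',\,X'\setminus Y)$. Both splits are separated. Make $X'\cap Y'$ a leaf, and recurse on $V\setminus X$ and $X'\setminus Y$, each of measure below $1/8$.

Any $i,j$ in the new leaf satisfy $d(i,j)\le2(\ell_*+1)\rho$. Lemma 3.5(b), now with $A$ as the base matrix, gives
$$
f_j\le\bigl(2e^{2(\ell_*+1)\rho}\bigr)^{1/\alpha}f_i
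$$
for every $K$-regular $f$. This is (T2).

*Case 2: every sample has a small search.* By symmetry, suppose that at least half of the outward searches are small. Let $S$ consist of the indices that lie in at most $3q/4$ of the $q$ outward sets $X$. Those sets have average measure at most $9/16$, so Markov's inequality gives $\mu(S)\ge1/4$. If a sample lies in $\mathrm{In}_{\ell_*}(j)$, then $j$ lies in that sample's outward set. Hence
$$
\mu(\mathrm{In}_{\ell_*}(j))\le7/8\qquad\text{for all }j\in S. \tag{3.6}
$$

Starting from $\ell=1$, we maintain $\mu(\mathrm{In}_\ell(S))\ge1/4$. Divide $S$ into halves by cardinality, and search inward from each nonempty half at level $\ell$. At least one search is not small. If it is balanced, we are done. If it is large, replace $S$ by that half and increase $\ell$ by one; the new ball has measure above $7/8$. After $\ell_*-1$ rounds, $S$ would be a single index violating (3.6). So a balanced search must occur.

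*Size and cost.* Volumes shrink by a factor $15/16$ or better in each recursive step. There are thus at most $J$ levels of recursion, and the tree has depth at most $2J$. Each level multiplies the total volume by at most $1+2/J$, so the total stays below $2e^2m$. Each set needs $L^{O(1)}$ searches. ∎

### 3.7. Proof of Proposition 3.7

Compute $g$ for $A$ by (C1). Put
$$
\omega_{jl}=\min\{1,g_jw_{jl}\},\quad Q=5n\Gamma K,\quad D=2J,\quad\tau=\frac{8^{-D}\varepsilon}{400nKQ},\quad\tau_h=8^h\tau,\quad\sigma=\frac\tau{2m}.
$$
Build the tree of Lemma 3.6 with $\delta=\tau/(3n)$.

The algorithm keeps a set $F$ of *frozen* indices, initially empty, whose output values $\hat x_l$ are fixed. For $j\in U=[n]\setminus F$, it maintains
$$
r_j=b_j+\sum_{l\in F}w_{jl}s_{jl}\hat x_l,\qquad\lambda_j=g_j|b_j|+\sum_{l\in F}\omega_{jl}|\hat x_l| .
$$
For $W\subseteq U$ and $z$ supported on $U$, let $\Pi_Wz=E_Wz+G^Wr_W$, with the last term extended by zero. This operation solves the equations indexed by $W$ while holding all other values fixed.

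> **Algorithm 1.** Repeat the following round until $U$ is empty.
>
> 1. Set $\theta=\max_{j\in U}\lambda_j$. If $\theta=0$, set $\hat x_U=0$ and stop.
> 2. Set $z=0$, clear all marks, and mark each $j\in U$ with $\lambda_j\ge\sigma\theta$.
> 3. Call Sweep on the root.
> 4. For each $j\in U$ with $|z_j|\ge\theta/(8Q)$, set $\hat x_j=z_j$ and freeze $j$.
>
> **Sweep**$(V)$, for a node of height $h$:
>
> 1. If $V$ contains no marked index, return.
> 2. If $V$ is a leaf, overwrite $z$ on $V\cap U$ by $\Pi_{V\cap U}z$, computed to error $\tau\theta$. Otherwise call Sweep$(V_1)$ and then Sweep$(V_2)$.
> 3. Set to zero every $z_j$ with $j\in V$ and $|z_j|\le2\tau_h\theta$.
> 4. If $V$ is a leaf, then for each $l\in V$ with $z_l\ne0$, mark $l$ and every $j\in U$ with $\omega_{jl}|z_l|\ge\sigma\theta$.

Let $y$ equal $\hat x$ on $F$ and satisfy $(Ay)_U=b_U$. We prove by induction that each round freezes an index, that $\theta$ at least halves, and that after $t$ rounds
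$$
|y-x|\le\frac{t\varepsilon}{2n}\,|x|. \tag{3.7}
$$
In particular $t\le n$ and $|x|/2\le|y|\le2|x|$. At termination $\hat x=y$, so $\hat x\approx_\varepsilon x$.

Fix a round, and rescale $b$ so that $\theta=1$.

*Preliminary bounds.* From (3.1),
$$
g_j|b_j|\le\Gamma K|x_j|,\qquad\omega_{jl}|x_l|\le|x_j|+g_j(\partial|x|)_j\le(1+\Gamma K)|x_j|,\qquad\text{so}\quad\lambda_j\le Q|x_j|. \tag{3.8}
$$
From Lemma 2.2(b), for $j\in W\subseteq U$ and $l\notin W$,
$$
G^W_{jj}w_{jl}\le2\omega_{jl},\qquad G^W_{jj}|r_j|\le2\lambda_j. \tag{3.9}
$$
Let $z^*$ be $y_U=G^Ur_U$ extended by zero. Then $\|z^*\|\le2n$ and $\Pi_Wz-z^*=E_W(z-z^*)$.

*Accuracy of a sweep.* We claim that a call on a node $V$ of height $h$ turns its input $z$ into an output $z'$ with
$$
\|z'-\Pi_{V\cap U}z\|\le3\tau_h,\qquad|z'|\le2\,|\Pi_{V\cap U}z|. \tag{3.10}
$$
We use induction in the order in which calls finish. The input of any call arises from $z=0$ through at most $D$ completed calls, namely those on the earlier siblings of the node and of its ancestors. Hence $\|z-z^*\|\le2n+3D\tau_D\le3n$.

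If $V$ contains no marked index, then $z=0$ on $V$. By (3.9), the entries of $\Pi_{V\cap U}z$ on $V$ are at most $2m\sigma=\tau$ in modulus. So (3.10) holds.

At a leaf, with $W=V\cap U$, the local right-hand side is $c_j=r_j+\sum_{l\notin W}w_{jl}s_{jl}z_l$. It satisfies $G^W_{jj}|c_j|\le2+\|z\|\le7n$, so (C2) delivers the accuracy required in step 2. At an internal node, (T1) bounds the error after step 2 by $6\tau_{h-1}+3n\delta\le\tau_h$.

In both cases, step 3 raises the error to at most $3\tau_h$. Every entry of $V$ that it keeps is more than twice its own error. This proves (3.10).

*Freezing.* After the call on the root, $\|z-z^*\|\le3\tau_D\le1/(16Q)$. So newly frozen indices have $|x_j|\ge1/(32Q)$. Indices frozen earlier satisfy the same bound, because their thresholds were larger. Indices that remain in $U$ have $|x_j|<1/(2Q)$. By (3.8), an index with $\lambda_j=1$ is therefore frozen.

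The change in $y$ is harmonic on the new set $U$ and has norm at most $3\tau_D$. By Lemma 3.5(a) with $f=|x|$, it is bounded entrywise by
$$
96(K+1)Q\tau_D\,|x|\le\frac{\varepsilon}{2n}|x| .
$$
This gives (3.7) for the next round. Then (3.8) shows that the next threshold is below $1/2$.

*Marked indices are not too small.* Put $\psi_j=\min\{1,|x_j|\}^\alpha$. Lemmas 2.2(a) and 3.5(b) give $|H^W_{ij}|\psi_j\le2\psi_i$ for every $W$. Also $\lambda_j\le\min\{1,Q|x_j|\}\le Q\psi_j$.

Suppose $|z|\le C\psi$ with $C\ge Q$. For $i\in W$, equations (2.2) and (3.9) give
$$
|(\Pi_Wz)_i|\le\sum_{j\notin W}|H^{W\cup\{j\}}_{ij}|\,C\psi_j+\sum_{j\in W}|H^W_{ij}|\,2\lambda_j\le4nC\psi_i .
$$
By the second inequality in (3.10), a completed call multiplies $C$ by at most $8n$, *whatever its height*. This is the purpose of step 3. At the end of every leaf call, therefore, $|z|\le C_*\psi$, where $C_*=(8n)^{D+1}Q$ is moderate.

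A nonzero $z_l$ exceeds $2\tau$ in modulus, so it forces $|x_l|\ge(\tau/C_*)^{1/\alpha}$. If it causes another index $j$ to be marked, then $\omega_{jl}\ge\sigma/C_*$, and (3.8) gives $|x_j|\ge\sigma|x_l|/(C_*Q)$. An index marked at the start of the round has $|x_j|\ge\sigma/Q$. Undoing the rescaling, every marked index satisfies
$$
\theta/\Omega'\le|x_j|\le4n\theta \tag{3.11}
$$
for a moderate $\Omega'$.

*Cost.* Call a leaf *active* in a round if it contains a marked index. Keep the $\lambda_j$ in a search tree; they change $O(m)$ times in all. When an index is marked, append it to a list at each node that contains it. Every such node is an active leaf or an ancestor of one, and step 3 needs to scan only these lists. A round therefore costs $L^{O(1)}$ times the volume of its active leaves.

By (3.11) and (T2), a leaf $S$ can be active only while
$$
\frac{\min_S|x|}{4n}\le\theta\le\Omega\Omega'\min_S|x| .
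$$
Since $\theta$ halves, this happens in at most $1+\log_2(4n\Omega\Omega')=L^{O(1)}$ rounds. The leaves have total volume $O(m)$, so the total cost is nearly linear. ∎

### 3.8. Proof of Proposition 3.8

We first estimate the diagonal of the inverse when the matrix is dominant by both rows and columns. Write $v'_k=a_{kk}-\sum_{l\ne k}w_{lk}\ge0$ for the column excesses.

For $t>0$, form the undirected multigraph with one edge for each ordered pair $(k,l)$ with $w_{kl}\ge t$. Call a component *grounded* if it contains an index with $\max\{v_k,v'_k\}\ge t$ or a cycle whose signs multiply to $-1$. Let $\beta_j$ be the largest $t$ for which the component of $j$ is grounded. Kruskal's algorithm, keeping track of sign parities, finds all $\beta_j$ in nearly linear time.

**Lemma 3.9.** *If $A$ is nonsingular and dominant by rows and columns, then $1/(2m\beta_j)\le G_{jj}\le2n/\beta_j$.*

*Proof.* Let $z=Ge_j$. By Lemma 2.2(a) and continuity, $\|z\|=z_j$. We have
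$$
2z_j=2z^\top Az=\sum_k(v_k+v'_k)z_k^2+\sum_{k\ne l}w_{kl}(z_k-s_{kl}z_l)^2 .
$$
Suppose the component of $j$ is grounded at threshold $t$. Follow a path from $j$ to the grounding index, or to the negative cycle and around it. This bounds $z_j$ by a sum of at most $n$ distinct terms $|z_k|$ or $|z_k-s_{kl}z_l|$, each with coefficient at least $t$ in the display. Cauchy–Schwarz gives $z_j^2\le2nz_j/t$.

Suppose the component is not grounded. Then there is a vector $\varsigma$, equal to $\pm1$ on the component and zero elsewhere, with $\varsigma_j=1$ and $\varsigma_l=s_{kl}\varsigma_k$ whenever $w_{kl}\ge t$. Since
$$
(A^\top\varsigma)_l=v'_l\varsigma_l+\sum_kw_{kl}(\varsigma_l-s_{kl}\varsigma_k),
$$
we get $1=\varsigma^\top Az\le\|A^\top\varsigma\|_1\|z\|\le2mt\,z_j$. This shows that $\beta_j$ exists. Letting $t$ decrease to $\beta_j$ gives the lower bound. ∎

*Unsigned solves.* Let $M$ be strict and unsigned, and let $c\ge0$ be nonzero. Form a Markov chain with rates $w_{ij}$ and an extra state $0$, with rates $v_i$ from $i$ to $0$ and $c_j$ from $0$ to $j$. On the states reachable from $0$, it is irreducible. Its stationary measure, normalized to one at state $0$, is $M^{-\top}c$. Lemma A.2 computes this vector to entrywise relative accuracy.

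In particular, we can compute $\pi=M^{-\top}\mathbf1$. The matrix $C=M^\top\operatorname{diag}(\pi)$ is strict and unsigned, with weights $w_{ji}\pi_j$ and excesses $1$. These parameters are known to high relative accuracy, and $M^{-1}=C^{-\top}\operatorname{diag}(\pi)$. By Lemma 2.1, we can also compute $M^{-1}c$ to entrywise relative accuracy.

Now let $B$ be any strict matrix, with inverse $G$ and comparison matrix $M$.

*Task (C1).* The matrix $\operatorname{diag}(\pi)B$ has weights $\pi_iw_{ij}$, row excesses $\pi_iv_i$, and column excesses $1$. Its inverse has diagonal entries $G_{jj}/\pi_j$. Knowing $\pi$ within a factor two determines each $\beta_j$ within a factor two. Lemma 3.9 then gives (C1) with $\Gamma=O(nm)$.

*Tasks (C2) and (C3).* Let $N=G\operatorname{diag}(g)^{-1}$, whose entries are at most one in modulus. Since $G=N\operatorname{diag}(g)$ and $g_j\le\Gamma G_{jj}$, it suffices to compute $Nz$ and $N^\top z$ with error $(\delta/\Gamma)\|z\|$.

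We add a diagonal term that is negligible for $B$ but limits the cancellation in the double cover. For $\xi\le1/(2n)$, put $\Xi=\xi\operatorname{diag}(g)^{-1}$ and
$$
R=(B+\Xi)^{-1}\Xi=\xi(I+\xi N)^{-1}N,\qquad\text{so that}\quad\|R/\xi-N\|\le2n^2\xi .
$$
Applying (2.1) to $B+\Xi$ gives $R=R_+-R_-$ with $R_\pm\ge0$. The sum $R_++R_-=(M+\Xi)^{-1}\Xi$ has row sums at most one.

Split $z$ into positive and negative parts. Then $Rz$ and $R^\top z$ are each signed sums of four nonnegative vectors of norm at most $n\|z\|$. Compute those vectors by unsigned solves, to relative accuracy $\xi^2$. This gives $Nz$ and $N^\top z$ with error $O(n^3\xi)\|z\|$, and a small enough $\xi$ completes the proof. ∎

### 3.9. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Perturb the weights and $b$ as in Lemma 3.4, with $\eta=\gamma=\varepsilon/2$. This gives $\tilde A\approx_\varepsilon A$ and $\tilde b\approx_\varepsilon b$. Let $K=28m^3/\varepsilon^2$.

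The matrix $\tilde A$ need not be strict, so we shift it. Let $a_*$ be the largest diagonal entry of $A$, and let $w_*$ be its smallest nonzero weight or excess. Put
$$
\Theta=\frac{(5a_*)^{n-1}}{w_*^{\,n}},\qquad\zeta=\frac{\varepsilon}{8n(K+1)\Theta}\le a_*,\qquad A^\circ=\tilde A+\zeta I .
$$
The system $A^\circ x^\circ=\tilde b$ is a random perturbation of a fixed strict system. By Lemma 3.4, it is $K$-regular with probability at least $1-\varepsilon/2$. Propositions 3.7 and 3.8 then give $\hat x\approx_{\varepsilon/2}x^\circ$ in nearly linear time, with failure probability at most $\varepsilon/2$.

It remains to remove the shift. Lemma 2.1 gives $\det A^\circ\ge\det A\ge w_*^n$. Each row of $A^\circ$ has 1-norm at most $5a_*$, so its inverse satisfies $G^\circ_{jj}\le\Theta$. Hence $\zeta\|G^\circ\|<1$, and (3.2) gives
$$
\zeta|G^\circ||x^\circ|\le\zeta n(K+1)\Theta\,|x^\circ|=\tfrac\varepsilon8|x^\circ| .
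$$
Since $\tilde A^{-1}\tilde b=\sum_{p\ge0}(\zeta G^\circ)^px^\circ$, we obtain $|\tilde A^{-1}\tilde b-x^\circ|\le(\varepsilon/7)|x^\circ|$. Thus $\hat x\approx_\varepsilon\tilde A^{-1}\tilde b$.

*Rounding errors.* Every tolerance is the reciprocal of a moderate number, and deciding a threshold test up to a factor near one changes only constants. So it suffices to check that each computed quantity has error at most a moderate multiple of $u$, on the scale at which it is used. There are three kinds.

1. *Sums, products, and quotients of nonnegative numbers.* These include the parameters of all perturbed, shifted, scaled, and restricted matrices, the merged rates in Appendix A, and $\omega$ and $\lambda$. Each is formed with relative error $O(mu)$. Lemmas 2.1 and 2.2(c) show that this is harmless for unsigned solves and for (C1)–(C3).
2. *Sums with cancellation.* The error in a local right-hand side $c_j$ is $O(nu)$ times the sum of the moduli of its terms. The bound $7n$ in Section 3.7 holds with that sum in place of $|c_j|$. The differences in Section 3.8 and the label tests in Appendix A involve bounded terms and need only absolute accuracy.
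3. *Data passed to Fact 3.1.* These systems have moderate condition numbers, so rounding their entries causes a moderate multiple of $u$ in normwise error.

Hence $\log(1/u)=L^{O(1)}$ suffices. ∎

*Proof of Corollary 3.3.* Apply the theorem with tolerance $\eta=\varepsilon/(Cn^2)$, for a large absolute constant $C$. Then $\hat x=D_1\tilde A^{-1}D_2b$, where $D_1,D_2$ are diagonal with entries $\approx_\eta1$.

Each entry of $D_2^{-1}\tilde AD_1^{-1}$ is $\approx_{3\eta}$ the corresponding entry of $A$, which gives (i). The bound on $G'-G$ in Lemma 2.2(c) extends to nonsingular dominant matrices by continuity. It gives
$$
\|\hat x-x\|\le O(n\eta)\sum_jG_{jj}|b_j|\le O(n^2\eta)\,\bigl\||G||b|\bigr\|,
$$
which is (ii). Part (iii) follows from Lemma 2.1.

Finally, let $A$ be column dominant, with positive diagonal after negating columns. Multiply the diagonal by $1+\eta$ to obtain $A_1$, and let $M$ be the comparison matrix of $A_1^\top$. Compute $\hat\pi\approx_\eta\pi=M^{-\top}\mathbf1$ as in Section 3.8. The matrix $A_1\operatorname{diag}(\pi)$ is row dominant, with weights $|a_{ij}|\pi_j$ and excesses $1$.

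Let $B$ have the same signs, weights $|a_{ij}|\hat\pi_j$, and excesses $1$. Each entry of $B\operatorname{diag}(\hat\pi)^{-1}$ is $\approx_{3\eta}$ that of $A$. Solve $Bz=b$ as in (i), and return $\operatorname{diag}(\hat\pi)\hat z$. ∎

## Appendix A. Stationary measures

This appendix supplies the unsigned solves used in Section 3.8. It relies on Proposition 3.7 and Lemma 3.9, but not on Proposition 3.8.

**Lemma A.1.** *Let $P$ be substochastic with zero diagonal and $\|(I-P)^{-1}\|\le T$, for a known moderate $T$. For $c\ge0$, one can compute $(I-P)^{-\top}c$ to entrywise relative accuracy in nearly linear time.*

*Proof.* The entries of $\pi=(I-P)^{-\top}\mathbf1$ lie in $[1,nT]$, so Fact 3.1 gives $\hat\pi\approx_\eta\pi$ for any prescribed tolerance $\eta$. The matrix $B=(I-P)^\top\operatorname{diag}(\pi)$ is unsigned, with weights $P_{ji}\pi_j$ and excesses $1$. Using $\hat\pi$ in the weights gives $B'\approx_\eta B$.

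Every $C\approx_{1/(100n)}B'_V$ has excesses at least $1/2$ and diagonal entries at most $2nT$. Hence $\|C^{-1}\|\le2$ and $(C^{-1})_{jj}\ge1/(4nT)$. Taking $g_j=2$ and applying Fact 3.1 to $C$ and $C^\top$ gives a coarse solver. So $B'$ is accessible.

The system $B'z=c$ is $m$-regular by Lemma 3.4, and Proposition 3.7 solves it entrywise. By Lemma 2.1, $\operatorname{diag}(\hat\pi)z\approx_{3n\eta}\operatorname{diag}(\pi)B^{-1}c=(I-P)^{-\top}c$. ∎

**Lemma A.2.** *Given the rates of an irreducible Markov chain, one can compute its stationary measure to entrywise relative accuracy in nearly linear time.*

*Proof.* We use aggregation [SA61], arranged in phases as in Borůvka's spanning tree algorithm. Dividing the rates out of each state by their sum rescales the stationary measure in a known way. So we work with a stochastic matrix $P$ with zero diagonal and stationary measure $\pi$.

We maintain a set $R$ of *roots* and a bound $T\ge1$ on the expected time to reach $R$ from any state. Initially every state is a root and $T=1$. Recall that $\pi_i/\pi_r$ is the expected number of visits to $i$ during an excursion from $r$. If $R=\{r\}$, Lemma A.1 computes these numbers. Otherwise we run the following phase, with $k=\lceil\log_2n\rceil$ and a tolerance $\eta\le1/(100n)$.

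*Basins.* Give the roots distinct $k$-bit labels. For every state $i$ and every bit, use Fact 3.1 to compute, within $1/(16k)$, the probability that the first root visited from $i$ has that bit equal to one. The *basin* $U_r$ consists of the states whose $k$ computed values are all within $1/(4k)$ of the label of $r$.

The basins are disjoint, and $r$ is the only root in $U_r$. Let $h_r(i)$ be the probability that the first root visited from $i$ is $r$. For $i\in U_r$, a union bound gives $h_r(i)\ge1/2$. For $j\notin U_r$, we know a bit in which the first root visited from $j$ differs from $r$ with probability at least $1/(8k)$.

Let $y^r_i$ be the expected number of visits to $i$ by the walk from $r$, before it returns to $r$ or leaves $U_r$. Thus $y^r_r=1$, and $y^r_i=0$ off $U_r$. Let $p_r>0$ be the probability that the walk leaves before it returns. Lemma A.1, applied on each $U_r\setminus\{r\}$, gives $\hat y^r\approx_\eta y^r$. It also gives $\hat p_r\approx_\eta p_r$ and the probability of each exit state. The total cost is nearly linear because the basins are disjoint.

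*Removing roots.* For each $r$, choose an exit state of probability at least $p_r/(2n)$, together with its distinguishing bit. Group the roots by the position of that bit and by their own value in it. Let $R_0$ be the largest group, and put $R'=R\setminus R_0$. Then $1\le|R'|\le(1-1/(2k))|R|$.

Let $\Phi(S)=\sum_{i\in S,\,j\notin S}\pi_iP_{ij}$ be the stationary flow out of $S$. For $i\in S$, the ratio $\Phi(S)/\pi_i$ is the expected number of exits from $S$ during an excursion from $i$. An excursion from $r\in R_0$ reaches $R'$ with probability at least $p_r/(16nk)$. Therefore
$$
\Phi(S)\ge\frac{\pi_rp_r}{16nk}\qquad\text{if }r\in R_0\cap S\text{ and }S\cap R'=\emptyset. \tag{A.1}
$$

Suppose that $i$ is not a root and $h_r(i)\ge1/n$. The walk from $i$ visits $i$ at most $T$ times in expectation before reaching $R$. So an excursion from $i$ reaches $r$ with probability at least $1/(nT)$. From any starting state, the expected number of visits to $i$ before reaching $r$ is then at most $nT$. These observations give
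$$
\Phi(S)\ge\frac{\pi_i}{nT}\quad(i\in S,\ r\notin S),\qquad\qquad y^r_i\le\frac{\pi_i}{\pi_r}\le y^r_i+nTp_r. \tag{A.2}
$$

*Merging.* For $r\in R_0$, put
$$
C_r=\{r\}\cup\{i\in U_r:\hat y^r_i\ge nT\hat p_r/\eta\}.
$$
By (A.2), $\hat y^r_i\approx_{3\eta}\pi_i/\pi_r$ on $C_r$. Also,
$$
\pi_i\le2nT\pi_rp_r/\eta\qquad\text{if }i\notin R\cup C_r\text{ and }h_r(i)\ge1/n. \tag{A.3}
$$

Merge each $C_r$ into one state. Weight the transitions out of $i\in C_r$ by $\hat y^r_i$, add parallel transitions, and drop loops. The number of transitions does not increase.

If the exact weights $\pi_i/\pi_r$ were used, the merged chain would have stationary measure $\pi_r$ at $C_r$ and $\pi_i$ at unmerged states. Its stationary flows would be sums of the old flows. The computed rates are $\approx_{3\eta}$ these exact rates. By Lemma 2.1, the stationary measure of the computed chain, together with $\hat y^r$, determines $\pi$ up to normalization with relative error $O(n\eta)$.

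*The new hitting time.* The flow out of $C_r$ goes either to $U_r\setminus C_r$ or out of $U_r$. By (A.3) and (A.2),
$$
\Phi(C_r)\le2n^2T\pi_rp_r/\eta+\pi_r(p_r+n^2Tp_r)\le3n^2T\pi_rp_r/\eta .
$$
Put $T_1=48n^3kT/\eta$. Let $I$ be a state of the merged chain, viewed as a set of old states, and let $S\supseteq I$ avoid $R'$. We claim that $\Phi(S)\ge\Phi(I)/T_1$.

For $I=C_r$, this follows from (A.1). For an unmerged state $I=\{i\}$, we have $\Phi(I)=\pi_i$. Choose $r$ with $h_r(i)\ge1/n$. If $r\notin S$, use (A.2). If $r\in S$, then $r\in R_0$, and we use (A.1) and (A.3).

Now form the unsigned matrix on the merged states outside $R'$ whose weights are the exact stationary flows and whose excesses are the flows into $R'$. Flow conservation makes it column dominant. Take $t=\Phi(I)/(mT_1)$. By the claim, some transition leaving the component of $I$ carries flow at least $t$, and it must lead to $R'$. Thus $\beta_I\ge t$.

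By Lemma 3.9, the expected number of visits to $I$ before reaching $R'$ is at most $\Phi(I)G_{II}\le2nmT_1$. Passing to the computed rates changes this by at most a factor two. So $4n^2mT_1$ is a valid new value of $T$.

There are $O(\log^2n)$ phases, and each multiplies $T$ by $n^{O(1)}/\eta$. Hence $T$ stays moderate. The accumulated relative error is $O(n\eta\log^2n)$, and a small enough $\eta$ completes the proof. ∎
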